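\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{\LARGE\bf Shared Effective Resistance and the Definiteness of the\\ Weighted Laplacian: An Excluded-Minor Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zelazo and B\"urger characterized the positive semi-definite weighted Laplacians by one effective resistance inequality per negative edge, assuming that positive paths joining the ends of different negative edges never share an edge. We allow these paths to overlap. The positive weights are divided among the negative edges, and each negative edge is tested against the effective resistance of its own share. For a signed graph whose positive subgraph is connected, we prove that this test is exact for all weights if and only if the graph has neither an odd star nor a crossed square as a strong minor. This covers every such signing of a series-parallel graph. When one of these minors is present, the cone of weights with a positive semi-definite Laplacian has no second-order cone representation. In that case no finite system of linear and scalar effective resistance inequalities, with data linear in the weights and in auxiliary variables, can be exact. For the graphs without these minors we also describe the steady states of the stable consensus protocols.
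\end{abstract}

\section{Introduction}

Weighted Laplacians with negative edge weights arise in the design of fast averaging algorithms \cite{XiaoBoyd}, in networks with attractive and repulsive couplings \cite{BronskiDeVille}, and in the stability analysis of power systems \cite{Song}. A basic question in these settings is whether the Laplacian is positive semi-definite. Zelazo and B\"urger \cite{ZB} gave an electrical answer. If the positive edges form a connected graph and there is one negative edge, the Laplacian is positive semi-definite exactly when the magnitude of the negative weight is at most the inverse of the effective resistance between its ends in the positive subgraph \cite[Theorem III.3]{ZB}. Several negative edges can be tested one at a time, provided that no positive edge lies on positive paths joining the ends of two different negative edges \cite[Theorem III.4]{ZB}. This hypothesis is restrictive. It fails for any two negative edges once the positive subgraph is $2$-connected.

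These theorems were given geometric and passivity-based proofs in \cite{CKG}. Criteria for arbitrarily placed negative edges followed. They are based on the resistance or conductance matrix of a multiport network, on Kron reduction, or on effective conductances computed in the signed network itself \cite{Wei,Song,Chen}. They apply to every graph, but they are no longer scalar comparisons with the resistance of a network of ordinary resistors. They also do not determine for which graphs a criterion of that form exists.

The present work answers this question. We divide each positive weight among the negative edges and apply the one-edge test of \cite{ZB} to each share. For signed graphs with a connected positive subgraph, Theorem \ref{thm:main} shows that this test is exact for all weights if and only if two kinds of minors, the \emph{odd stars} and the \emph{crossed square}, are absent. Both theorems of \cite{ZB} are special cases. So are series-parallel graphs with arbitrary signs, arbitrary graphs whose negative edges have a common node, and positive paths with arbitrary negative edges. The theorem also shows that on all remaining graphs no second-order cone description of definiteness exists, even with auxiliary variables. Hence it identifies exactly when the matrix inequalities of \cite{Wei,Chen} can be replaced by finitely many linear matrix inequalities of size two.

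Several of our ingredients come from other areas. Dividing edge weights to certify an inequality between Laplacians is the idea behind support theory \cite{Bern} and the path resistance method \cite{GLM}. The description of resistance by edge lengths is due to Duffin \cite{Duffin}. Kahale \cite{Kahale} used lengths and multicommodity flows to bound the spectral gap of a reversible chain on $n$ states within a factor $O(\log^2n)$. The sufficiency of our test and the duality in Proposition \ref{prop:duality} belong to this line of work. The notion of minor and the two obstructions appear in studies of multicut problems \cite{Cornaz,Lange}. The impossibility part of our theorem is a reduction to a theorem of Fawzi \cite{Fawzi}.

The main step is a realization theorem for shortest-path distances, Theorem \ref{thm:realize}. Its closest predecessors concern matrix completion. Laurent \cite{Laurent} showed that the metric inequalities suffice for Euclidean distance matrix completion exactly on graphs with no $K_4$ minor. Tanigawa \cite{Tanigawa} proved a signed version on the sphere for graphs with no odd-$K_4$ minor, where minors may also switch the signs across a cut. Switching does not preserve the definiteness of a Laplacian, and our class is strictly larger than his. For example, it contains the positive path on seven nodes with all other pairs joined by negative edges. We borrow the plan of splitting the graph at a doubled triangle from the Lov\'asz--Schrijver decomposition used in \cite{Tanigawa}, and we prove the version needed here directly.

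After the preliminaries below, Section \ref{sec:geometry} proves the realization theorem. Section \ref{sec:definiteness} derives the characterization of definiteness, Section \ref{sec:cluster} applies it to the consensus protocol, and Section \ref{sec:conclusion} concludes.

\paragraph*{Preliminaries}
A \emph{signed graph} $\G=(\V,\E_+,\E_-)$ is a finite loopless graph, possibly with parallel edges, whose edge set $\E$ is divided into positive and negative edges. We assume throughout that $\G_+=(\V,\E_+)$ is connected. A \emph{weighting} is a vector $w\in\reals^{\E}$ that is positive on $\E_+$ and negative on $\E_-$. Its restriction to $\E_+$ is $w_+$. For any $w\in\reals^\E$, the Laplacian is the symmetric matrix given by
$$x^TL(w)x=\sum_{e=uv\in\E}w_e(x_u-x_v)^2 .$$

A nonempty set $X\subseteq\V$ is called \emph{connected} if the induced subgraph $\G_+[X]$ is connected. A nonempty family of disjoint connected subsets of a connected set $X$ can be enlarged, one node at a time, to a partition of $X$ into connected sets. A signed graph $\HH$ is a \emph{strong minor} of $\G$ \cite{Cornaz}, or simply a \emph{minor}, if its nodes can be represented by disjoint connected sets of $\G$, and its edges by distinct edges of $\G$ that have the same signs and join the corresponding sets. This relation is transitive. We use three kinds of minors.
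\begin{itemize}
\item The \emph{odd star} $\mathcal S_n$, for odd $n\ge3$, has a center joined by positive edges to $n$ leaves, and a cycle of $n$ negative edges through the leaves.
\item The \emph{crossed square} is a positive $4$-cycle with two negative diagonals.
\item The \emph{doubled triangle} has three nodes, each two joined by a positive and a negative edge.
\end{itemize}
Leaves of odd stars and nodes of crossed squares are always listed in cyclic order. We call $\G$ \emph{admissible} if it has no odd star and no crossed square as a minor. Doubled triangles are allowed.

Paths are identified with their node sets in unions and intersections. For nodes $x,y$ of a path $P$, we write $P[x,y]$ for the subpath between them. A round bracket omits the corresponding end.

\section{The Geometry of Shortest Paths in a Signed Graph}\label{sec:geometry}

In this section the positive edges carry lengths $\ell\in\reals_{\ge0}^{\E_+}$, and $d$ is the shortest-path distance in $\G_+$.

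\begin{definition}
A \emph{realization} of $(\G,\ell)$ is a map $p:\V\to\reals^2$ such that $\|p_u-p_v\|\le\ell_e$ for all $e=uv\in\E_+$, and $\|p_s-p_t\|=d(s,t)$ for all $st\in\E_-$.
\end{definition}

We will show that admissible graphs always have realizations. Suppose first that all lengths are positive. A \emph{geodesic} will mean a shortest path of $\G_+$ between the ends of a negative edge. If two geodesics $P,Q$ both contain $x$ and $y$, replacing $P[x,y]$ by $Q[x,y]$ gives a walk of the same length as $P$, which is therefore again a geodesic. We call this \emph{rerouting}. A real function $\psi$ is \emph{isometric} on $P$ if $|\psi(x)-\psi(y)|=d(x,y)$ for all $x,y\in P$. The first result places all geodesics through one node on a line.

\begin{proposition}\label{prop:local}
Let $\G$ be admissible, let $\ell>0$, and let $v\in\V$. There is a function $\psi_v:\V\to\reals$ that is isometric on every geodesic containing $v$.
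\end{proposition}

\begin{proof}
An \emph{arm} is a component of $P-v$, where $P$ is a geodesic containing $v$. Order its nodes by distance from $v$. The first is joined to $v$ by a positive edge, and the last is an end of $P$. Call a sequence of arms $A_0,\dots,A_{m+1}$ \emph{bad} if consecutive arms intersect and $A_0,A_{m+1}$ are the two arms of one geodesic.

Suppose that a bad sequence exists, and choose one with $m$ minimum. Non-consecutive arms in it are then disjoint. Nodes $z,z'$ on opposite arms of a geodesic are at distance $d(v,z)+d(v,z')$, whereas nodes on one arm are at distance $|d(v,z)-d(v,z')|$. Hence $m\ge2$. Every shortest bad sequence has the following property:
\begin{equation}\label{eq:order}
\text{on $A_1$, all nodes of $A_0\cap A_1$ precede all nodes of $A_1\cap A_2$.}
\end{equation}
Indeed, suppose that $z\in A_0\cap A_1$ comes after a node of $A_1\cap A_2$. Reroute the geodesic with arms $A_0,A_{m+1}$ along $A_1$ between $v$ and $z$. The arm replacing $A_0$ meets $A_2$, so $A_1$ can be omitted, a contradiction.

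Let $Q$ be a geodesic with arm $A_1$. Let $A'$ be its other arm, or $A'=\emptyset$ if $Q$ ends at $v$. The set $A'$ misses $A_0$, since otherwise $A_1,A_0,A'$ is a shorter bad sequence. It misses $A_j$ for $2\le j\le m$, since otherwise $A_1,\dots,A_j,A'$ is one. If $A'$ meets $A_{m+1}$, then $A',A_{m+1},A_m,\dots,A_1$ is a shortest bad sequence, and \eqref{eq:order} applies to it.

Cut each of $A_1,A_m,A_{m+1}$ into an initial part $A^\inn$ and a final part $A^\out$. The final part begins at the first node that lies in $A_2$, $A_{m-1}$ and $A_m$, respectively. Applying \eqref{eq:order} to the original sequence, to its reverse, and to the sequence just found gives
$$A_0\cap A_1\subseteq A_1^\inn,\qquad A_m\cap A_{m+1}\subseteq A_m^\inn,\qquad A'\cap A_{m+1}\subseteq A_{m+1}^\inn .$$
It follows that the sets
\begin{align*}
B_1&=\{v\}\cup A'\cup A_{m+1}^\inn, & B_2&=A_0\cup A_1^\inn,\\
B_3&=A_1^\out\cup\bigcup_{1<j<m}A_j\cup A_m^\out, & B_4&=A_m^\inn\cup A_{m+1}^\out
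\end{align*}
are disjoint and connected. The path from $v$ along $A_1$ supplies positive edges from $B_1$ to $B_2$ and from $B_2$ to $B_3$. The path from $v$ along $A_m$ supplies positive edges from $B_1$ to $B_4$ and from $B_4$ to $B_3$. The ends of $Q$ lie in $B_1$ and $B_3$, and the last nodes of $A_0$ and $A_{m+1}$ lie in $B_2$ and $B_4$. This is a crossed square. Thus no bad sequence exists.

Now consider the components of the union of all arms. Form an auxiliary graph on them, joining two components when they contain the two arms of a geodesic. This graph has no loop, because there is no bad sequence. It has no other odd cycle, because that would give an odd star with center $\{v\}$. Color it properly with $\pm1$. For $u$ on an arm, let $\psi_v(u)$ be $d(v,u)$ times the color of the component of $u$, and put $\psi_v=0$ elsewhere. This function is isometric on every geodesic containing $v$.
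\end{proof}

When doubled triangles are also excluded, these local functions can be combined.

\begin{proposition}\label{prop:line}
Let $\G$ be admissible with no doubled triangle minor, and let $\ell>0$. There is a function $p:\V\to\reals$ that is isometric on every geodesic.
\end{proposition}

\begin{proof}
Fix an isometric function $\varphi_P$ on each geodesic $P$. For $v\in P$ there is a unique isometry $g_{v,P}$ of $\reals$ with $\psi_v=g_{v,P}\circ\varphi_P$ on $P$. For geodesics $P,Q$ containing $v$, put $g_{PQ}=g_{v,P}^{-1}g_{v,Q}$. Then $\varphi_P=g_{PQ}\circ\varphi_Q$ on $P\cap Q$. This identity determines $g_{PQ}$ when $|P\cap Q|\ge2$, so $g_{PQ}$ does not depend on the choice of $v$. We have $g_{QP}=g_{PQ}^{-1}$, and
\begin{equation}\label{eq:cocycle}
g_{PQ}\,g_{QR}=g_{PR}\quad\text{whenever }P\cap Q\cap R\ne\emptyset .
\end{equation}

A \emph{ring} is a cyclic sequence $P_1,\dots,P_k$ of geodesics in which consecutive members intersect and $g_{P_1P_2}\cdots g_{P_kP_1}\neq\mathrm{id}$. Rotations and reversals of rings are rings. If there is no ring, we can choose isometries $h_P$ of $\reals$ with $h_Q=h_Pg_{PQ}$ for all intersecting $P,Q$. The functions $h_P\circ\varphi_P$ then agree on all intersections, and together they give $p$.

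Suppose therefore that a ring exists, and choose one with $k$ minimum. Then $k\ge3$. If $k=3$, its members have no common node, by \eqref{eq:cocycle}. If $k\ge4$, non-consecutive members are disjoint, since an intersection would split the ring into two shorter cyclic sequences, one of them a ring. In both cases the sets $I_i=P_i\cap P_{i+1}$ are pairwise disjoint, and they contain every node that lies on more than one member.

Call $P_i$ \emph{separated} if deleting one of its edges leaves $I_{i-1}$ in one part and $I_i$ in the other. Call $(P_i,P_{i+1})$ a \emph{lens} with tips $x,y$ if $x,y$ are consecutive nodes of $I_i$ and
$$I_{i-1}\subseteq P_i(x,y),\qquad I_{i+1}\subseteq P_{i+1}(x,y).$$
Here ``consecutive'' has the same meaning on both paths, because betweenness on a geodesic is determined by $d$.

We claim that a member $P_i$ that is not separated belongs to a lens. A node of one of $I_{i-1},I_i$ lies between two nodes of the other. After reversing the ring if necessary, there is $a\in I_{i-1}\cap P_i(x,y)$ for consecutive nodes $x,y$ of $I_i$. Let $R$ be obtained by rerouting $P_{i+1}$ along $P_i[x,y]$. If some $b\in I_{i+1}$ lies outside $P_{i+1}(x,y)$, then $R$ contains $a$, $x$ and $b$. Applying \eqref{eq:cocycle} at these three nodes gives
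$$g_{P_{i-1}P_i}\,g_{P_iP_{i+1}}\,g_{P_{i+1}P_{i+2}}=g_{P_{i-1}R}\,g_{RP_{i+2}} .$$
Replacing $P_i,P_{i+1}$ by $R$ would then give a shorter ring. Hence $I_{i+1}\subseteq P_{i+1}(x,y)$. The same argument in the reverse direction now gives $I_{i-1}\subseteq P_i(x,y)$, and the claim follows.

A member of a lens is not separated. No member $P_i$ belongs to two lenses, since $I_{i-1}$ and $I_i$ cannot each lie strictly between two nodes of the other. Thus the ring is partitioned into \emph{blocks}, each a separated member or a lens. Every block contains two disjoint connected sets $F,F'$, joined by a positive and a negative edge, such that $F$ contains the set $I_j$ linking it to the preceding member and $F'$ contains the one linking it to the following member. For a separated member, take its two parts. For a lens $(P_i,P_{i+1})$, name the ends $s,t$ of $P_i$ so that $s,x,y,t$ occur in this order, and take
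$$F=P_i[s,y),\qquad F'=P_{i+1}(x,y)\cup P_i[y,t].$$

If there is no lens, the $k$ sets $F_i'\cup F_{i+1}$ are disjoint and connected, and cyclically consecutive ones are joined by edges of both signs. Merging $k-2$ consecutive sets gives a doubled triangle, a contradiction.

Otherwise we may assume that $(P_1,P_2)$ is a lens, with $s,x,y,t$ as above. Take the sets $F,F'$ of the block beginning with $P_3$, and let $F''$ be the union of $F'$ and all members after that block, up to $P_k$. Then $F$ and $F''$ are disjoint, connected, and joined by a negative edge. Their intersections with $P_1\cup P_2$ are $I_2$ and $I_k$, respectively. Hence
$$P_1[s,x],\qquad P_1(x,y)\cup F'',\qquad P_1[y,t],\qquad P_2(x,y)\cup F$$
form a crossed square, again a contradiction.
\end{proof}

We next show that a doubled triangle forces an admissible graph to split.

\begin{proposition}\label{prop:split}
Let $\G$ be admissible. Let $X_1,X_2,X_3$ partition $\V$ into connected sets, each two joined by edges of both signs. For $j=2,3$, let $N_j$ be the set of nodes of $X_1$ that have an edge of either sign to $X_j$. Then some node of $X_1$ meets every path from $N_2$ to $N_3$ in $\G[X_1]$. These paths may use edges of both signs, or consist of a single node.
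\end{proposition}

\begin{proof}
We use the following observation twice. If disjoint sets $U,U'$ cover $N_j$ and both meet it, then $X_j$ has a positive edge to one of them and a negative edge to the other. This holds because both sets receive an edge from $X_j$ and both signs occur.

Suppose that $\G_+[X_1]$ has two disjoint paths from $N_2$ to $N_3$. Enlarge them to a partition of $X_1$ into connected sets $U,U'$, which are necessarily joined by a positive edge. Name them so that $X_2$ has a positive edge to $U$ and a negative edge to $U'$. If $X_3$ does too, there is an odd star with center $U$ and leaves $U',X_2,X_3$. Otherwise $X_2,U,U',X_3$ form a crossed square.

By Menger's theorem, therefore, some node $v$ meets all paths from $N_2$ to $N_3$ in $\G_+[X_1]$. Let $S$ be the union of the components of $\G_+[X_1]-v$ that meet $N_2$, and choose $v$ with $|S|$ minimum. Note that $N_2\subseteq S\cup\{v\}$ and $S\cap N_3=\emptyset$. We show that $v$ has the required property.

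If it does not, there are a node $s\in S$ and distinct components $Z_1,\dots,Z_r$ of $\G_+[X_1]-v$ outside $S$, with $r\ge1$, such that consecutive terms of $s,Z_1,\dots,Z_r$ are joined by negative edges and $Z_r$ is the only term meeting $N_3$. We add $X_3$ to this sequence as follows. If $X_3$ has a positive edge to $Z_r$, put $q=r$ and replace $Z_r$ by $Z_r\cup X_3$. Otherwise $X_3$ has a negative edge to $Z_r$, and a positive edge either to $v$ or to a further component $Z$ outside $S$. Then put $q=r+1$, and put $Z_q=X_3$ or $Z_q=X_3\cup Z$ accordingly. In all cases $Z_1,\dots,Z_q$ are disjoint connected sets outside $S\cup\{v\}\cup X_2$, each with a positive edge to $v$. Consecutive terms of $s,Z_1,\dots,Z_q$ are joined by negative edges, and $X_3\subseteq Z_q$.

There are two disjoint paths from $N_2$ to $\{s,v\}$ in $\G_+[S\cup\{v\}]$. Otherwise a single node $u$ meets all such paths. Since $s$ can be reached from $N_2$ inside $S$, we have $u\in S$. Then $u$ meets every path of $\G_+[X_1]$ from $N_2$ to $v$, and hence every one from $N_2$ to $N_3$. The nodes reachable from $N_2$ in $\G_+[X_1]-u$ lie in $S\setminus\{u\}$, contrary to the choice of $v$.

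Enlarge the two paths to a partition of $S\cup\{v\}$ into connected sets $U\ni s$ and $U'\ni v$. The set $U'$ has positive edges to $U$ and to every $Z_i$. The observation leaves two cases.
\begin{enumerate}
\item $X_2$ has a positive edge to $U'$ and a negative edge to $U$. Then $U'$ is the center of an odd star. Its leaves are $U,Z_1,\dots,Z_q,X_2$ if $q$ is odd, and $U,Z_1,\dots,Z_{q-1},Z_q\cup X_2$ if $q$ is even.
\item $X_2$ has a positive edge to $U$ and a negative edge to $U'$. If $q=1$, then $U',U,X_2,Z_1$ form a crossed square. If $q\ge2$, then $U'$ is the center of an odd star. Its leaves are $U\cup X_2,Z_1,\dots,Z_q$ if $q$ is even, and $Z_1,\dots,Z_{q-1},Z_q\cup X_2\cup U$ if $q$ is odd.
\end{enumerate}
Both cases contradict admissibility.
\end{proof}

\begin{theorem}\label{thm:realize}
If $\G$ is admissible, then $(\G,\ell)$ has a realization for every $\ell\ge0$.
\end{theorem}

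\begin{proof}
We use induction on $|\V|$, the case of one node being trivial. Among all lengths $0\le\ell'\le\ell$ that preserve $d(s,t)$ for every $st\in\E_-$, choose one of minimum sum. A realization for $\ell'$ is also one for $\ell$, so we may assume $\ell=\ell'$. If an edge has length zero, contract it and discard loops. The resulting graph is admissible, its distances are unchanged, and its realization gives one of $\G$.

We may thus assume $\ell>0$. Every positive edge lies on a geodesic, since otherwise it could be shortened. If $\G$ has no doubled triangle minor, the function of Proposition \ref{prop:line} is a realization on a line.

Otherwise, enlarge the three sets of a doubled triangle to a partition $X_1,X_2,X_3$ of $\V$. Proposition \ref{prop:split}, applied to each $X_i$, gives a node $x_i\in X_i$. For $\{i,j,k\}=\{1,2,3\}$, distribute the components of $\G[X_i]-x_i$ to write $X_i=X_{ij}\cup X_{ik}$ with $X_{ij}\cap X_{ik}=\{x_i\}$, so that $X_{ij}$ contains all neighbors of $X_j$ in $X_i$ and $X_{ik}$ contains all neighbors of $X_k$ in $X_i$. Both sets are connected, because a positive path in $X_i$ ending at $x_i$ stays in one component until its last step. Put $V_{ij}=X_{ij}\cup X_{ji}$. Every edge of $\G$ lies inside one of $V_{12},V_{13},V_{23}$, and $V_{ij}\cap V_{ik}=\{x_i\}$.

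Let $\HH_{ij}$ be $\G[V_{ij}]$ with two new edges between $x_i$ and $x_j$: a negative edge, and a positive edge of length $d(x_i,x_j)$. It is a minor of $\G$. To see this, represent $x_i$ by $X_{ik}$ and $x_j$ by $X_{jk}\cup X_k$, and represent the new edges by edges between $X_i$ and $X_k$. Distances in $\HH_{ij}$ agree with $d$, because a path can leave and re-enter $V_{ij}$ only through $x_i$ and $x_j$.

By induction each $\HH_{ij}$ has a realization, and in it $x_i$ and $x_j$ are at distance $d(x_i,x_j)$. The triangle inequality lets us place $x_1,x_2,x_3$ in the plane with these three distances. Moving the three realizations rigidly onto the sides of this triangle gives a realization of $\G$.
\end{proof}

\section{Shared Effective Resistance and the\\ Definiteness of the Weighted Laplacian}\label{sec:definiteness}

We now return to weights. For conductances $c\in\reals_{\ge0}^{\E_+}$ and a negative edge $f=st$, let $\Res_f(c)\in(0,\infty]$ be the effective resistance between $s$ and $t$ in $\G_+$. Dirichlet's principle \cite{LyonsPeres} states that
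\begin{equation}\label{eq:dirichlet}
\Res_f(c)^{-1}=\min\Big\{\sum_{e=uv\in\E_+}c_e(x_u-x_v)^2\;:\;x_s=1,\ x_t=0\Big\}.
\end{equation}
The minimum may be restricted to $x\in[0,1]^\V$. Hence $\Res_f(c)^{-1}$ is continuous, concave and nondecreasing in $c$.

\begin{definition}
The weights $w$ pass the \emph{shared resistance test} if there are vectors $c^f\in\reals^{\E_+}_{\ge0}$, one for each $f\in\E_-$, such that
\begin{equation}\label{eq:test}
\sum_{f\in\E_-}c^f=w_+\qquad\text{and}\qquad |w_f|\le\Res_f(c^f)^{-1}\quad\text{for all }f\in\E_- .
\end{equation}
\end{definition}

Electrically, each resistor is split into parallel strands, and each negative edge must be compensated by its own strands. The next result connects this test with realizations.

\begin{proposition}\label{prop:duality}
Let $w$ be a weighting of $\G$, with $\E_-\neq\emptyset$. If $w$ passes the shared resistance test, then $L(w)\succeq0$. The converse holds if $(\G,\ell)$ has a realization for every $\ell>0$.
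\end{proposition}

\begin{proof}
Under \eqref{eq:test} we have
$$x^TL(w)x=\sum_{f=st\in\E_-}\Big(\sum_{e=uv\in\E_+}c^f_e(x_u-x_v)^2-|w_f|(x_s-x_t)^2\Big),$$
and each bracket is nonnegative by \eqref{eq:dirichlet}.

For the converse, let $\mathcal C$ be the set of all sums $\sum_fc^f$ with $c^f\ge0$ and $\Res_f(c^f)^{-1}\ge|w_f|$. This set is nonempty and convex, and it is preserved by increasing any coordinate. It is closed, since the summands of a convergent sequence are bounded. If $w$ fails the test, then $w_+\notin\mathcal C$, so some $y$ satisfies $y^Tw_+<\inf_{c\in\mathcal C}y^Tc$. Necessarily $y\ge0$. A small increase of all its coordinates preserves the strict inequality, so we may write $y_e=\ell_e^2$ with $\ell>0$.

For each $f=st\in\E_-$ choose a shortest path from $s$ to $t$. Put $c_e^f=|w_f|\,d(s,t)/\ell_e$ on this path and $c_e^f=0$ elsewhere. The series law gives $\Res_f(c^f)=|w_f|^{-1}$, and $y^Tc^f=|w_f|\,d(s,t)^2$. Therefore
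$$\sum_{e\in\E_+}w_e\ell_e^2<\sum_{f=st\in\E_-}|w_f|\,d(s,t)^2 .$$
For a realization $p$ of $(\G,\ell)$ this yields $\sum_{e=uv\in\E}w_e\|p_u-p_v\|^2<0$. One of the two coordinates of $p$ is then a vector $x$ with $x^TL(w)x<0$.
\end{proof}

To treat graphs that are not admissible, consider the closed convex cone
$$\K(\G)=\{w\in\reals^\E:\ w\ge0\text{ on }\E_+,\ \ w\le0\text{ on }\E_-,\ \ L(w)\succeq0\}.$$
Since $\G_+$ is connected, this cone contains a weighting, obtained by taking the negative weights small. By convexity, weightings are dense in $\K(\G)$.

Let $\mathcal Q=\{(z,\tau)\in\reals^2\times\reals:\|z\|\le\tau\}$. This cone is linearly isomorphic to the cone of $2\times2$ positive semi-definite matrices. A cone is \emph{second-order cone representable}, or briefly \emph{representable}, if it equals $\pi(\mathcal Q^k\cap\Lambda)$ for some finite $k$, linear subspace $\Lambda$ and linear map $\pi$. Polyhedral cones are representable. Representability is preserved by linear images and preimages, and by finite products, intersections and sums.

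It is also preserved by closure. Indeed, let $\mathcal F$ be the smallest face of $\mathcal Q^k$ containing $\mathcal Q^k\cap\Lambda$. It is a product of copies of $\mathcal Q$, rays and zero cones, so its dual $\mathcal F^*$ is representable. Since $\Lambda$ meets the relative interior of $\mathcal F$, we have $(\mathcal F\cap\Lambda)^*=\mathcal F^*+\Lambda^\perp$ \cite[Corollary 16.4.2]{Rockafellar}. The dual of $\pi(\mathcal Q^k\cap\Lambda)$ is the preimage of this cone under $\pi^T$, and so is representable. The closure is the double dual.

We use two further known results. Fawzi's theorem \cite[Theorem 1]{Fawzi} states that the cone $\mathbb S^3_+$ of real $3\times3$ positive semi-definite matrices is not representable. Finsler's lemma states that if $B\succeq0$ and a symmetric matrix $A$ is positive definite on $\ker B$, then $A+MB$ is positive definite for all large $M$.

\begin{proposition}\label{prop:nolift}
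If $\G$ is not admissible, then $\K(\G)$ is not representable.
\end{proposition}

\begin{proof}
Suppose that $\K(\G)$ is representable, and let $\HH$ be an odd star or crossed square minor. Enlarge the sets representing its nodes to a partition of $\V$. Let $J$ be the set of positive edges inside the parts, and identify $\E(\HH)$ with the edges representing it. Take the vectors of $\K(\G)$ that vanish outside $J\cup\E(\HH)$, and project them to $\E(\HH)$. This gives a representable cone $\K'$.

Testing on vectors that are constant on each part shows that $\K'\subseteq\K(\HH)$. Conversely, take a vector of $\K(\HH)$ and add $\varepsilon>0$ to its entries on positive edges. Its quadratic form is now positive on every nonconstant vector that is constant on each part. By Finsler's lemma on $\ones^\perp$, a large weight on $J$ extends it to a vector of $\K(\G)$. Thus $\K(\HH)$ is the closure of $\K'$, and is representable.

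Next, no representable subcone $\mathcal D$ of $\mathbb S_+^3$ contains $zz^T$ for all $z$ in a nonempty open set. Otherwise, by compactness of the unit sphere, finitely many rotated copies $O\mathcal DO^T$ would together contain every matrix $zz^T$. Their sum would be $\mathbb S^3_+$, contrary to Fawzi's theorem.

If $\HH$ is the crossed square, regard its Laplacians as quadratic forms on $\ones^\perp\cong\reals^3$. For each $z\in\ones^\perp$ with signs $(+,-,+,-)$, the matrix $zz^T$ is the Laplacian with weights $w_{uv}=-z_uz_v$, and these weights lie in $\K(\HH)$. Such vectors $z$ form an open set, which is a contradiction.

If $\HH=\mathcal S_n$, set the variable at the center to zero. This identifies $\K(\HH)$ linearly with the cone $\mathcal D_n$ of positive semi-definite forms
$$\sum_{i=1}^na_ix_i^2+2\sum_{i=1}^nb_ix_ix_{i+1},\qquad b_i\ge0,$$
with indices modulo $n$. The negative weights are $-b_i$, and the positive weights are $a_i+b_{i-1}+b_i$. Restrict these forms to the subspace $x_{i+1}=-x_i$, $3\le i<n$. Since $n$ is odd, $x_n=x_3$ there, so restriction maps $\mathcal D_n$ linearly into $\mathcal D_3$. Every positive definite form in $\mathcal D_3$ is in the image. To obtain a preimage, replace its monomial $x_3x_1$ by $x_nx_1$, add $M\sum_{3\le i<n}(x_i+x_{i+1})^2$, and apply Finsler's lemma. Hence $\mathcal D_3$ is the closure of the image, and is representable. But it contains $zz^T$ for every $z>0$, which is again a contradiction.
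\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\G$ be a signed graph with $\G_+$ connected and $\E_-\ne\emptyset$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\G$ has neither an odd star nor the crossed square as a strong minor.
\item[(b)] $(\G,\ell)$ has a realization for every $\ell\ge0$.
\item[(c)] For every weighting $w$, the Laplacian $L(w)$ is positive semi-definite if and only if $w$ passes the shared resistance test \eqref{eq:test}.
\item[(d)] The cone $\K(\G)$ is second-order cone representable.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:realize} gives (a)$\Rightarrow$(b), Proposition \ref{prop:duality} gives (b)$\Rightarrow$(c), and Proposition \ref{prop:nolift} gives (d)$\Rightarrow$(a).

For (c)$\Rightarrow$(d), recall Thomson's principle \cite{LyonsPeres}: the least energy $\sum_ej_e^2/c_e$ of a flow $j$ of value $\beta>0$ between the ends of $f$ is $\beta^2\Res_f(c)$. Hence, for $\beta\ge0$ and $c\ge0$, the inequality $\beta\le\Res_f(c)^{-1}$ holds exactly when there are a flow $j$ of value $\beta$ and a vector $\tau\ge0$ with
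\begin{equation}\label{eq:soc}
j_e^2\le c_e\tau_e\quad\text{for all }e,\qquad\sum_e\tau_e\le\beta .
\end{equation}
These are linear constraints and $2\times2$ semi-definiteness constraints. So the vectors $w$ that are nonnegative on $\E_+$, nonpositive on $\E_-$, and pass \eqref{eq:test} form a representable cone. This cone lies in $\K(\G)$ by \eqref{eq:dirichlet}, and by (c) it contains every weighting in $\K(\G)$. Its closure is therefore $\K(\G)$.
\end{proof}

The crossed square shows how the test can fail. With positive weights $1$ and negative weights $-1$, its Laplacian is $zz^T\succeq0$ for $z=(1,-1,1,-1)^T$. Giving the value $1/2$ to the two nodes outside $f$ in \eqref{eq:dirichlet} shows that $\Res_f(c)^{-1}\le\frac14\sum_ec_e$. The test would thus need total positive weight $8$, and only $4$ is available. The next result shows that a more elaborate resistance test cannot repair this.

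\begin{corollary}\label{cor:notest}
Suppose that $\G_+$ is connected and $\G$ is not admissible. Consider a finite system in $w$ and auxiliary real variables, consisting of homogeneous linear inequalities and of inequalities $\beta\le\Res(\gamma)^{-1}$. Here each $\Res$ is an effective resistance in some fixed network, and $\beta$ and the conductances $\gamma\ge0$ are linear functions of the variables. No such system is solvable for exactly those weightings $w$ with $L(w)\succeq0$.
\end{corollary}

\begin{proof}
Let $\mathcal T$ be the set of $w$, in the closed orthant given by the signs, for which the system is solvable. Replace each $\beta$ by a new variable $\beta'\ge\max(\beta,0)$ and use \eqref{eq:soc}. This shows that $\mathcal T$ is representable. If the system were exact, the convex sets $\mathcal T$ and $\K(\G)$ would have the same nonempty intersection with the open orthant. Then $\K(\G)$ would be the closure of $\mathcal T$, contrary to Proposition \ref{prop:nolift}.
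\end{proof}

Admissibility is immediate in several natural cases.

\begin{corollary}\label{cor:classes}
Let $\G_+$ be connected and $\E_-\neq\emptyset$. The shared resistance test is necessary and sufficient for $L(w)\succeq0$ in each of the following cases:
\begin{enumerate}
\item the underlying graph of $\G$ has no $K_4$ minor;
\item all negative edges have a common node;
\item $\G_+$ is a path;
\item the sets $\mathcal P_f$, $f\in\E_-$, are pairwise disjoint, where $\mathcal P_f$ consists of the edges on paths of $\G_+$ between the ends of $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
The underlying graph of each obstruction has a $K_4$ minor. Its negative edges have no common node. Its positive subgraph has a cycle or a node of degree at least three. It also has two negative edges whose ends are joined by positive paths with a common edge. Each of these four properties passes from a minor to $\G$. So $\G$ is admissible in all four cases.
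\end{proof}

In the last case $\Res_f$ depends only on the conductances in $\mathcal P_f$, and all of that weight can be given to $f$. The test becomes $|w_f|\le\Res_f(w_+)^{-1}$ for every $f$, which recovers Theorems III.3 and III.4 of \cite{ZB}.

\section{Clustering with Overlapping Cycles}\label{sec:cluster}

Consider the consensus protocol
\begin{equation}\label{eq:consensus}
\dot x=-L(w)x .
\end{equation}
When $L(w)\succeq0$, the state converges to the orthogonal projection of $x(0)$ onto $\ker L(w)$. Distinct clusters can persist when this kernel contains a nonconstant vector.

As an example, take the path $1,2,3,4$ with unit weights, and add the negative edges $13$ and $24$ with weights $-\alpha$ and $-\beta$. Both rely on the edge $23$, so \cite[Theorem III.4]{ZB} does not apply. Give them shares $\theta$ and $1-\theta$ of that edge. The test reads $\alpha(1+1/\theta)\le1$ and $\beta(1+1/(1-\theta))\le1$. By Corollary \ref{cor:classes}, the Laplacian is positive semi-definite exactly when
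$$\alpha,\beta<1\qquad\text{and}\qquad\frac{\alpha}{1-\alpha}+\frac{\beta}{1-\beta}\le1 .$$
At $\alpha=\beta=1/3$ its kernel is spanned by $\ones$ and $(0,1,3,4)^T$.

To describe the general case, call a weighted cycle \emph{critical} if it consists of a positive path with weights $\gamma_e>0$ and one negative edge of weight $-(\sum_e\gamma_e^{-1})^{-1}$. Clustering caused by one such cycle is the subject of \cite[Proposition IV.1]{ZB}. On admissible graphs these cycles account for all steady states.

\begin{proposition}
Let $\G$ be admissible, and let $w$ be a weighting with $L(w)\succeq0$. Then $w$ is the sum of a vector $w^0\ge0$ supported on $\E_+$ and the weight vectors of finitely many critical cycles of $\G$. For any such decomposition, $x$ is an equilibrium of \eqref{eq:consensus} if and only if both of the following hold:
\begin{enumerate}
\item $x_u=x_v$ for every edge $e=uv$ with $w^0_e>0$;
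\item on each of the cycles, the current $\gamma_e(x_u-x_v)$ is the same on all edges $e=uv$ of the positive path, oriented along that path.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\E_-\ne\emptyset$ and take shares $c^f$ from Theorem \ref{thm:main}. For $f=st$, let $h$ attain the minimum in \eqref{eq:dirichlet} for $c^f$. The currents $c_e^f(h_u-h_v)$ form an acyclic flow of value $\Res_f(c^f)^{-1}\ge|w_f|$. Decompose it into flows along paths $P$ from $s$ to $t$, and scale their values $\lambda_P>0$ down so that they sum to $|w_f|$. The function $h$ decreases strictly along each $P$. Put $\gamma_e^P=\lambda_P/|h_u-h_v|$ for $e=uv$ on $P$. Then $\sum_{e\in P}1/\gamma_e^P=1/\lambda_P$, so $P$ and $f$ form a critical cycle when $f$ has weight $-\lambda_P$. Moreover $\sum_{P\ni e}\gamma^P_e\le c_e^f$. The unused positive weight is $w^0$.

In any such decomposition, each summand has a positive semi-definite Laplacian, so $\ker L(w)$ is the intersection of their kernels. The kernel of $L(w^0)$ is described by the first condition. For a critical cycle with negative edge $st$, the Cauchy--Schwarz inequality along its positive path gives
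$$(x_s-x_t)^2\le\Big(\sum_e\gamma_e^{-1}\Big)\sum_{e=uv}\gamma_e(x_u-x_v)^2 .$$
Equality holds exactly under the second condition.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For signed graphs with a connected positive subgraph, the effective resistance criterion of \cite{ZB} extends, by sharing the positive weights, exactly to the graphs with no odd star or crossed square strong minor. On these graphs every positive semi-definite Laplacian is a sum of an ordinary Laplacian and Laplacians of critical cycles. On all other graphs the test remains sufficient, but no second-order cone description is exact for all weights. We have not studied the complexity of recognizing admissible graphs.

\end{document}
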